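\documentclass{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\i}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A sparse sum-of-squares hierarchy over roots of unity\\ that is exact for typical quadratic objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximization of a Hermitian quadratic function of $n\ge2$ variables, each of which is an $m$'th root of unity. We construct, by random sampling, a sum-of-squares hierarchy that does not depend on the objective and has at most $(k+\frac{\log m}{n})^{O(n)}$ monomials at level $k$. Level $k$ is exact for every objective whose \emph{crowding number}, a normalized count of its near-optimal points, is at most $k$. As a consequence, one semidefinite program of size $(2+\frac{\log m}{n})^{O(n)}$ is exact with high probability for vector Potts models with uniform random couplings, for MIMO detection on well-conditioned channels at any level of Gaussian noise, and for arbitrary objectives in a Gaussian field of constant relative strength. This size is $2^{O(n)}$ when $m\le 2^n$, and polylogarithmic in $m$ when $n$ is fixed, whereas the known general certificates use $m^{n-O(1)}$ monomials. We also prove a converse: for large $n$ and large $k\le m$, every fixed semidefinite relaxation that is exact up to crowding number $k$ has size $k^{\Omega(n)}$.
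\end{abstract}

\section{Introduction}

Let $B_m$ be the set of $m$'th roots of unity and let $Q$ be a Hermitian matrix indexed by $0,\dots,n$. The form $z^*Qz$ is unchanged by a common rotation of the variables, so we fix $z_0=1$ and consider
\begin{equation}\label{eq:problem}
\begin{aligned}
\text{max } & q(z)=z^*Qz\\
\text{s.t. } & z_0=1,\quad (z_1,\dots,z_n)\in B_m^n.
\end{aligned}
\end{equation}
For $m=2$ this is Max-Cut with arbitrary weights. For larger $m$ it includes maximum-likelihood MIMO detection with $m$-PSK symbols, and the ground state problem for the vector Potts model.

Write $f_Q=\max q-q$. We call a set $T$ of monomials \emph{exact for $Q$} if $f_Q=\sum_j|g_j|^2$ on $B_m^n$, where each $g_j$ is a linear combination of monomials in $T$. The value of \eqref{eq:problem} is then the value of a semidefinite program of size $|T|$.

Al-Sulami, Fawzi and Sun \cite{AFS} graded the monomials by their signature and showed that about half of the resulting levels give exactness for every $Q$. The level they reach contains at least a $1/m$ fraction of all monomials, so it is about as large as the feasible set. They asked whether Hermitian forms admit another grading with fewer monomials at each level. The case $n=1$ gives reason for hope, since there $O(\log m)$ monomials suffice \cite{FSP16,FSP17}.

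\subsection{Contributions}

\paragraph{A sparse grading}
The level at which our hierarchy becomes exact is controlled by one parameter.

\begin{definition}
Let $\Delta=\max f_Q$ be the range of $q$ on $B_m^n$. The \emph{crowding number} $\kappa(Q)$ is the least $\kappa$ such that
\[
|\{z\in B_m^n: f_Q(z)\le \Delta t^2\}|\le(\kappa mt)^n\qquad\text{for all }t\ge 1/m.
\]
If $q$ is constant we put $\kappa(Q)=1$.
\end{definition}

One always has $1\le\kappa(Q)\le m$. A single well-conditioned peak already accounts for about $(mt)^n$ points. A bounded crowding number still allows exponentially many peaks, as well as exact ties.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For all $n,m\ge2$ there are sets of monomials $T_2\subseteq T_3\subseteq\dots\subseteq T_m$, depending only on $n$ and $m$, such that
\[
|T_k|\le\Big(k+\frac{\log m}{n}\Big)^{Cn}
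\]
and $T_k$ is exact for every Hermitian $Q$ with $\kappa(Q)\le k$.
\end{theorem}

No assumption is made on the bit size of $Q$, on the uniqueness of the maximizer, on the gap to the second best value, or on the factorization of $m$.

The certificate comes from cooling a Gibbs weight. For $Z=e^{-\beta f}$ one has
\[
\frac{1-Z}{\beta}=\frac{(1-Z)^2}{2\beta}+\frac{1-Z^2}{2\beta},
\]
and repeating this identity with $\beta$ doubled each time writes $f$ as a sum of squares. The number of significant frequencies of $Z$ grows like $\beta^{n/2}$, so the identity alone saves nothing. After each squaring we therefore \emph{fold} $Z$, by summing its translates over a random finite subgroup of the torus. Folding deletes most frequencies. When there are few near-optimal points the translates do not overlap, and folding only adds more squares to the identity. This gives an approximate certificate, which a final algebraic step makes exact.

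\paragraph{Exactness for random instances}
The crowding number is small for the two families used in the experiments of \cite{AFS}, and for any objective after a random perturbation.

\begin{theorem}\label{thm:random}
Let $n,m\ge2$ and $0<\delta<1$. Consider one of the following models.
\begin{enumerate}
\item[(a)] (Random field.) $q(z)=q_0(z)+\sigma\Re\sum_{j=1}^n\bar h_jz_j$, where $q_0$ is a Hermitian form with $|q_0|\le n$ on $B_m^n$, $0<\sigma\le1$, and $h$ is standard complex Gaussian. Put $D=1/\sigma$.
\item[(b)] (MIMO detection.) $q(z)=-\|H(z-z^\circ)-\sigma v\|_2^2$ for $z\in B_m^n$, where $H$ has full column rank, $z^\circ\in B_m^n$, $\sigma\ge0$, and $v$ is standard complex Gaussian. Put $D=\operatorname{cond}(H)^3$.
\item[(c)] (Potts model.) $Q$ is real symmetric, with independent entries uniform on $[-1,1]$ above the diagonal. Put $D=1$.
\end{enumerate}
With probability at least $1-\delta$ we have $\kappa(Q)\le CD(\log(2m)/\delta)^{3/n}$. Hence a level of the hierarchy with at most $\delta^{-C}\big(D(2+\frac{\log m}{n})\big)^{Cn}$ monomials is exact with probability at least $1-\delta$. Here $C$ is an absolute constant.
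\end{theorem}

\paragraph{A lower bound for all semidefinite relaxations}
The dependence on $\kappa$ in Theorem \ref{thm:main} is necessary.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$, $n_0$ and $k_0$ such that the following holds for $n\ge n_0$ and $k_0\le k\le m$. Suppose that $f_Q(z)=\tr(A(z)B(Q))$ for all $z\in B_m^n$ and all $Q$ with $\kappa(Q)\le k$, where $A(z)$ and $B(Q)$ are positive semidefinite $r\times r$ matrices. Then $r\ge k^{cn}$.
\end{theorem}

A set $T$ that is exact for these $Q$ gives such a factorization with $r=|T|$. More generally, a semidefinite relaxation of size $r$ whose constraints do not depend on $Q$, and which is exact for these $Q$, gives one of size $r+1$ \cite{GPT,LRS}. So for $n\ge n_0$ and $k_0\le k\le m\le2^{kn}$, the smallest such relaxation has size $k^{\Theta(n)}$, and our hierarchy is optimal up to the constant in the exponent. The case $k=m$ shows that exactness for all $Q$ costs $m^{\Omega(n)}$ when $m$ and $n$ are large.

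\subsection{Related work}

The certificates of \cite{AFS} use the chordal cover method of Fawzi, Saunderson and Parrilo \cite{FSP16}, which depends only on the Fourier support of the objective. Repeated doubling of frequencies gives logarithmic lifts of regular polygons \cite{BN,FSP17}, and Theorem \ref{thm:main} can be seen as a multivariate counterpart of those constructions. Valid inequalities and low-order liftings for \eqref{eq:problem} are studied in \cite{SSA}.

Relaxations of polynomial size are known to be exact for planted instances with little noise \cite{BBS,LLZZ,CL}. Ours are larger, but need no planted solution. Yang, Ye and Zhi \cite{YYZ} choose a sparse support for each instance from the Fourier expansion of $\sqrt f$. Bach and Rudi \cite{BR} prove exponential convergence of the trigonometric hierarchy under local optimality conditions. Counts of near-optimal points are a standard tool in the analysis of branch and bound \cite{Munos}. The point of Theorem \ref{thm:main} is that such a count also governs a convex relaxation that is fixed before the objective is known. The subgroups over which we fold are extensible rank-one lattices \cite{HN}.

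The proof of Theorem \ref{thm:lower} follows the plan of Lee, Raghavendra and Steurer \cite{LRS}. Exponential and nearly exponential bounds for Boolean problems were recently obtained in \cite{OAI,KL,BI}. The idea of choosing a matrix factor with a small Fourier tail comes from this line of work, see in particular \cite{KL}. We use it with a gadget on the torus, so that the base of the exponential grows with $k$.

\subsection{Paper organization}

Section \ref{sec:prelim} extends the objective from the roots of unity to the torus. Theorems \ref{thm:main}, \ref{thm:random} and \ref{thm:lower} are proved in Sections \ref{sec:hierarchy}, \ref{sec:random} and \ref{sec:lower}. Section \ref{sec:conclusions} lists some open questions.

\subsection{Notations}

Let $\TT=\RR/2\pi\ZZ$, with its uniform probability measure. We write $z_j=e^{\i\theta_j}$ and identify $B_m^n$ with the grid $G\subset\TT^n$. A monomial is identified with its exponent. The \emph{spectrum} of a function is the set of exponents in its Fourier expansion; it lies in $\ZZ^n$ for functions on $\TT^n$, and in $\ZZ_m^n$ for functions on $G$. The sum of the moduli of the Fourier coefficients of $h$ is denoted by $\|h\|_A$. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants, which may change from line to line. We often use that a Euclidean ball of radius $r\sqrt n$ and an $\ell_1$ ball of radius $rn$ in $\RR^n$ have volume at most $(Cr)^n$.

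\section{Preliminaries}\label{sec:prelim}

Theorems \ref{thm:main} and \ref{thm:random} are trivial for bounded $m$, since $\kappa\le m$ and there are only $m^n$ monomials. We therefore assume that $m$ exceeds a suitable absolute constant. In this section and the next we scale $Q$ so that $\Delta=n$, and write $f=f_Q$.

\subsection{Smoothness of the objective}

The diagonal of $Q$ only contributes a constant. Thus $f(\theta)=P(e^{\i\theta},e^{-\i\theta})$, where
\[
P(w,w')=\text{const}-\sum_{i\ne j}Q_{ij}w_i'w_j,\qquad w_0=w_0'=1.
\]
This defines $f(\theta)$ for all $\theta\in\CC^n$. The function $P(w,\bar w)$ is affine in each $w_j$, so it takes values in $[0,n]$ on $\operatorname{conv}(B_m)^n$. This set contains the polydisc of radius $1/2$. By polarization, $P$ and its first two derivatives, viewed as multilinear forms for the sup norm, are $O(n)$ on $\|w\|_\infty,\|w'\|_\infty\le10$.

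\begin{lemma}\label{lem:smooth}
Let $\theta$ be real and $t\ge1/m$. Let $\phi\in\CC^n$ satisfy $\|\phi\|_\infty\le t$ and $\|\Im\phi\|_\infty\le1$. Then
\begin{align}
\|\nabla f(\theta)\|_1^2&\le Cn\,\big(f(\theta)+Cn/m^2\big),\label{eq:grad}\\
|f(\theta+\phi)-f(\theta)|&\le f(\theta)/2+Cnt^2.\label{eq:shift}
\end{align}
\end{lemma}
\begin{proof}
The point $\cos(\pi/m)e^{\i\theta}$ lies in $\operatorname{conv}(B_m)^n$, so $f\ge-Cn/m^2$ on $\TT^n$. Taylor's formula gives $f(\theta+\phi)=f(\theta)+\nabla f(\theta)\cdot\phi+O(n\|\phi\|_\infty^2)$. Minimizing over real $\phi$ gives \eqref{eq:grad}. Inserting \eqref{eq:grad} in the same formula and using the AM--GM inequality gives \eqref{eq:shift}.
\end{proof}

\subsection{A nonnegative extension to the torus}

The function $f$ can be negative between grid points. We repair this by random rounding.

\begin{lemma}\label{lem:extension}
There is a function $\Phi(\theta,u)$ on $\TT^n\times\TT^n$, holomorphic for $\|\Im\theta\|_\infty\le1/2$ and $\|\Im u\|_\infty\le1$, with the following properties. The function $F(\theta)=\Phi(\theta,m\theta)$ agrees with $f$ on $G$. If $x\in G$ is nearest to $\theta\in\TT^n$, then
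\begin{equation}\label{eq:Flower}
F(\theta)\ge7^{-n}f(x)+\|\theta-x\|_2^2/5.
\end{equation}
If $\theta$ is real, $t\ge1/m$, $\|\phi\|_\infty\le t$, $\|\Im\phi\|_\infty\le1/2$ and $\|\Im u\|_\infty\le1$, then
\begin{equation}\label{eq:Phi}
|\Phi(\theta+\phi,u)-f(\theta)|\le f(\theta)/2+Cnt^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $J(s)=|\sum_{l=0}^{m-1}e^{\i ls}|^4$ be the Jackson kernel. It has degree $2m-2$, and its Fourier coefficients include
\[
c_0=\tfrac{2m^3+m}{3},\quad c_1=\tfrac{2m^3-2m}{3},\quad c_{m-1}=\tbinom{m+2}{3},\quad c_m=\tbinom{m+1}{3},\quad c_{m+1}=\tbinom m3.
\]
Round each $\theta_j$ independently to a grid angle $X_j$, with probability proportional to $J(\theta_j-X_j)$. Summing over the grid gives the normalizing factor $m(c_0+2c_m\cos m\theta_j)\le m^4$, and $\EE e^{\pm\i X_j}=e^{\pm\i\theta_j}\rho(\pm m\theta_j)$, where
\[
\rho(u)=\frac{c_1+c_{m+1}e^{\i u}+c_{m-1}e^{-\i u}}{c_0+2c_m\cos u}
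=1-\frac{3(1-\cos u+\i m\sin u)}{2m^2+1+(m^2-1)\cos u}.
\]
With products taken coordinatewise, define
\[
\Phi(\theta,u)=P\big(e^{\i\theta}\rho(u),e^{-\i\theta}\rho(-u)\big)+m^{-2}\sum_j(1-\cos u_j).
\]
Then $F(\theta)=\EE f(X)+m^{-2}\sum_j(1-\cos m\theta_j)$. On $G$ we have $X=\theta$, so $F=f$. In general $X_j=x_j$ with probability at least $(2/\pi)^4>1/7$, and $1-\cos s\ge s^2/5$ for $|s|\le\pi$. This proves \eqref{eq:Flower}.

For $|\Im u|\le1$ the last denominator in the formula for $\rho$ has modulus at least $m^2/3$. Hence $\rho(\pm u)=e^{\mp\i b(u)}+O(m^{-2})$ for a function $b(u)=O(1/m)$. It follows that $\Phi(\theta+\phi,u)=f(\theta+\phi-b(u))+O(n/m^2)$, and \eqref{eq:Phi} follows from \eqref{eq:shift}.
\end{proof}

\section{The sparse sum-of-squares hierarchy}\label{sec:hierarchy}

We fix $k\ge2$ and construct one set $T$ that is exact whenever $\kappa(Q)\le k$. Taking the union over smaller values of $k$ then makes the sets nested, at the cost of a factor $k$ in size.

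\subsection{Parameters and an auxiliary function}

Put
\[
\ell=C_0(n\log k+\log m),\qquad K=(k\ell/n)^n,\qquad\eta=e^{-3\ell},\qquad\varepsilon=e^{-20\ell}.
\]
The constant $C_0$ is chosen last, and no implied constant in the construction depends on it. For large $C_0$ we have $K\ge\max(2^n,\ell)$ and $\log(mK)=O(\ell\log C_0/C_0)$. We may thus assume that
\begin{equation}\label{eq:absorb}
\text{every quantity below that is bounded by }(mK)^{O(1)}\text{ is at most }e^\ell.
\end{equation}
Once $C_0$ is fixed, $K\le(k+\frac{\log m}{n})^{Cn}$. So it suffices to obtain $|T|\le K^{O(1)}$.

Let $S=\{x\in G:f(x)\le n/m^2\}$. Since $\kappa(Q)\le k$, we have $|S|\le k^n$. By Hoeffding's inequality there is a list $\cA$ of $O(k^{2n}n\log m)$ exponents in $\{0,\dots,m-1\}^n$ such that the average $b(\theta)$ of $e^{\i\alpha\cdot\theta}$ over $\cA$ has modulus at most $k^{-n}/2$ on $G\setminus\{0\}$. The matrix $(b(y-x))_{x,y\in S}$ has unit diagonal, and its off-diagonal absolute row sums are at most $1/2$. Inverting it gives functions $\lambda_x$, for $x\in S$, with spectrum in $\cA$ and
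\[
\|\lambda_x\|_A\le2,\qquad\lambda_x(x)=1,\qquad\lambda_x(y)=0\quad\text{for }y\in S\setminus\{x\}.
\]
Define
\[
\nu=1-\sum_{x\in S}|\lambda_x|^2,\qquad d_x(\theta)=\sum_j|e^{\i\theta_j}-e^{\i x_j}|^2,\qquad\omega=\nu^2+\sum_{x\in S}|\lambda_x|^2d_x.
\]
We have $\|\omega\|_A\le K^{O(1)}$. The spectrum of $\omega$ lies in a set $U\ni0$ that does not depend on $Q$ and consists of $K^{O(1)}$ vectors of $\ell_1$ norm at most $2nm$.

The function $\omega$ is a sum of squared moduli of trigonometric polynomials that vanish on $S$. So $\omega(\theta)\le(mK)^{O(1)}\|\theta-x\|_2^2$ for every $x\in S$. If the grid point nearest to $\theta$ is not in $S$, then $F(\theta)\ge7^{-n}/m^2$. In both cases \eqref{eq:Flower} gives $\omega\le(mK)^{O(1)}F$. Therefore
\[
V:=F-\eta\omega\qquad\text{satisfies}\qquad 0\le F/2\le V\le F\le Cn.
\]
We first certify $V$ approximately. The term $\eta\omega$ is kept in reserve to pay for the error.

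\begin{proposition}\label{prop:approx}
There is a set $T_0\subset\ZZ^n$ of size $K^{O(1)}$ such that, for every $Q$ with $\kappa(Q)\le k$, some vector-valued trigonometric polynomial $g$ with spectrum in $T_0$ satisfies $|V-\|g\|_2^2|\le\varepsilon$ on $\TT^n$.
\end{proposition}

\subsection{Gibbs weights}

For $\beta>0$ let $R=R_\beta=\lceil\sqrt\beta\,\rceil$, and divide $\TT^n$ into $R^n$ equal half-open cubes, which we call \emph{cells}.

\begin{lemma}\label{lem:cells}
For $E\ge n$, at most $(CkE/n)^n$ cells meet the set $\{\beta V\le E\}$. Moreover, $\int e^{-\beta V/3}\le(Ck/R)^n$.
\end{lemma}
\begin{proof}
For $\beta\le1$ there is only one cell. Let $\beta>1$ and $\beta V(\theta)\le E$, so that $F(\theta)\le2E/\beta$.

Suppose that $\beta\le m^2$. By \eqref{eq:Phi} and \eqref{eq:shift}, $f\le CE/\beta$ on the whole cell of $\theta$. Each cell contains at least $(m/2R)^n$ grid points, and at most $(Ckm\sqrt{E/(n\beta)})^n$ grid points satisfy this inequality. The ratio is at most $(Ck\sqrt{E/n})^n$.

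Suppose that $\beta>m^2$. The same inequalities show that the grid point $x$ nearest to $\theta$ has $f(x)\le CE/m^2$, which leaves $(Ck\sqrt{E/n})^n$ choices for $x$. By \eqref{eq:Flower}, $\|\theta-x\|_2^2\le10E/\beta$. By comparing volumes, this ball meets at most $(C\sqrt{E/n})^n$ cells.

Finally, the integral is at most $R^{-n}\sum_{j\ge1}(Ckj)^ne^{-(j-1)n/3}\le(Ck/R)^n$.
\end{proof}

Let $U_*$ be the $25$-fold sumset of $U$. An \emph{index} is a triple $\iota=(\alpha,\alpha',\upsilon)\in\ZZ^n\times\ZZ^n\times U_*$. Its frequency and its size are
\[
\xi(\iota)=\alpha+m\alpha'+\upsilon,\qquad N_\beta(\iota)=\|\alpha\|_1/R+\|\alpha'\|_1.
\]

\begin{lemma}\label{lem:fourier}
There is an absolute constant $a>0$ such that, for every $\beta>0$,
\[
e^{-\beta V(\theta)}\big(1+O(e^{-50\ell})\big)=\sum_\iota c(\iota)e^{\i\xi(\iota)\cdot\theta}
\qquad\text{with}\qquad|c(\iota)|\le(Ck/R)^ne^{-aN_\beta(\iota)}.
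\]
\end{lemma}
\begin{proof}
Suppose that $\beta\le m^2$. Let $y$ be real with $\|y\|_\infty\le1/(2R)$, and let $\|\Im u\|_\infty\le1$. Two applications of \eqref{eq:Phi} with $t=1/R$ give
\[
\Re\Phi(\theta+\i y,u)\ge f(\theta)/2-Cn/R^2\ge V(\theta)/3-Cn/R^2.
\]
Thus $|e^{-\beta\Phi}|\le C^ne^{-\beta V(\theta)/3}$ at these points. Shifting contours and using Lemma \ref{lem:cells}, we find that the Fourier coefficient of $e^{-\beta\Phi}$ at $(\alpha,\alpha')$ has modulus at most $(Ck/R)^ne^{-\|\alpha\|_1/(2R)-\|\alpha'\|_1}$. Now put $u=m\theta$ and multiply by $\sum_{j\le25}(\beta\eta\omega)^j/j!$. By \eqref{eq:absorb} we have $\|\beta\eta\omega\|_A\le e^{-2\ell}$. So this factor equals $e^{\beta\eta\omega}(1+O(e^{-50\ell}))$, has spectrum in $U_*$, and has coefficients of modulus at most $2$.

Suppose that $\beta>m^2$. For complex $\phi$ with $\|\phi\|_\infty\le1/m$ we have $|\eta\omega(\theta+\phi)|\le\eta e^{2n}\|\omega\|_A\le m^{-2}$. With \eqref{eq:Phi} this gives $|V(\theta+\phi)|\le C(V(\theta)+n/m^2)$. Let $y$ be real with $\|y\|_\infty\le a/R$, where $a\le1/2$ is small. The linear Taylor term of $V(\theta+\i y)$ is imaginary, so Cauchy's estimate for the remainder gives
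\[
\Re V(\theta+\i y)\ge V(\theta)-C(am/R)^2\big(V(\theta)+n/m^2\big)\ge V(\theta)/2-Cn/R^2.
\]
Shifting contours gives the claim, using only indices with $\alpha'=\upsilon=0$.
\end{proof}

\subsection{Squaring and folding}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
Let $\beta$ range over the $O(\ell)$ values $2^s$ with $|s|\le s_0$, where $e^{21\ell}\le2^{s_0}<2e^{21\ell}$. Fix a prime $p$ between $K^{C_1}$ and $2K^{C_1}$, where $C_1$ is a large absolute constant. Let $j=j_\beta$ be the largest integer $j\ge0$ with $p^{j+1}\le R^n$, or $0$ if there is none. Then $p^j\le R^n\le p^{j+2}$. Since $p\ge2^n$, we also have $j_{2\beta}-j_\beta\in\{0,1\}$.

Choose $v\in\ZZ^n$ uniformly modulo the largest of the numbers $p^{j_\beta}$, and define the folding operators
\[
\cP_jh(\theta)=\sum_{t=0}^{p^j-1}h(\theta+2\pi tv/p^j).
\]
The operator $\cP_j$ multiplies the Fourier coefficient at $\xi$ by $p^j$ if $p^j$ divides $v\cdot\xi$, and by $0$ otherwise.

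\medskip\noindent\emph{Step 1: the translates do not overlap.}
Let $\Omega_\beta$ be the union of the cells that meet $\{\beta V\le100\ell\}$. It is nonempty, and by Lemma \ref{lem:cells} it consists of at most $C^nK$ cells. Call $v$ \emph{separating} if, for every $\beta$, no point $2\pi tv/p^j$ with $0<t<p^j$ lies in $\Omega_\beta-\Omega_\beta$.

This difference set is covered by $C^nK^2$ cubes of side $4\pi/R$. If $t$ has additive order $p^i$ modulo $p^j$, then $2\pi tv/p^j$ is uniform on the $p^i$-torsion points of $\TT^n$. It lies in a given cube with probability at most $(2/R+p^{-i})^n$. There are fewer than $p^i$ such $t$, and $n\ge2$. So for a value of $\beta$ with $j\ge1$, the failure probability is at most
\[
C^nK^2\Big(p^jR^{-n}+\sum_{i\ge1}p^{i(1-n)}\Big)\le3C^nK^2/p.
\]
For large $C_1$, the vector $v$ is therefore separating with probability at least $3/4$.

\medskip\noindent\emph{Step 2: few frequencies survive.}
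Say that an index $\iota$ \emph{survives} at $\beta$ if $p^j$ divides $v\cdot\xi(\iota)$. Let $\Theta_\beta$ be the sum of $e^{-nN_\beta(\iota)/\ell}$ over the surviving indices. The probability that $\iota$ survives is at most
\[
\sum_{i=0}^jp^{i-j}\,\mathbf 1[\xi(\iota)\in p^i\ZZ^n].
\]
The sum of $e^{-n\|\alpha\|_1/(\ell R)}$ over one residue class modulo $p^i$ is at most $(C\ell/n)^n(1+R^np^{-in})$. Summing also over $\alpha'$ and $\upsilon$ gives
\[
\EE\Theta_\beta\le|U_*|\,(C\ell/n)^{2n}\,(2+2R^np^{-j})\le K^{O(1)}.
\]
Call $v$ \emph{sparse} if $\Theta_\beta\le K^{C_2}$ for every $\beta$. For a large absolute constant $C_2$ this has probability at least $3/4$. This property does not involve $Q$.

For sparse $v$, let $T(v)$ consist of $0$ and the frequencies of all indices that, for some $\beta$, survive and have $N_\beta(\iota)\le120\ell/a$. Each $\beta$ contributes at most $e^{120n/a}\Theta_\beta$ indices, so $|T(v)|\le K^{O(1)}$.

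\medskip\noindent\emph{Step 3: the certificate.}
Let $v$ be separating and sparse, and put $Z_\beta=\cP_{j}e^{-\beta V}$. Among the points summed in $Z_\beta(\theta)$, at most one lies in $\Omega_\beta$. Since all cells are translates of a cell of $\Omega_\beta$, at most one lies in any cell. By Lemma \ref{lem:cells}, the points outside $\Omega_\beta$ contribute at most
\[
\sum_{i\ge1}C^nK(i+1)^ne^{-100i\ell}\le e^{-50\ell}.
\]
As $V\ge0$, we conclude that $0\le Z_\beta\le2$ and $Z_\beta^2=\cP_je^{-2\beta V}+O(e^{-50\ell})$.

Let $j'=j_{2\beta}$, and let $\gamma_t=2\pi tv/p^{j'}$ for $0\le t<p^{j'-j}$. Summing the last identity over these translates gives
\[
Z_{2\beta}(\theta)=\sum_tZ_\beta(\theta+\gamma_t)^2+O(pe^{-50\ell}).
\]
Combining this with $2(1-Z)=(1-Z)^2+(1-Z^2)$, we obtain
\begin{equation}\label{eq:step}
\frac{1-Z_\beta}{\beta}-\frac{1-Z_{2\beta}}{2\beta}
=\frac{1}{2\beta}\Big((1-Z_\beta)^2+\sum_{t\ge1}Z_\beta(\cdot+\gamma_t)^2\Big)+O\big(pe^{-50\ell}/\beta\big).
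\end{equation}
Sum over $\beta=2^{-s_0},\dots,2^{s_0-1}$. The left side telescopes. At the smallest $\beta$ we have $j=0$, so $(1-Z_\beta)/\beta=V+O(n^2e^{-21\ell})$. At $\beta=2^{s_0}$ we have $|1-Z_\beta|/\beta\le e^{-21\ell}$.

It remains to truncate. Apply $\cP_j$ to the expansion of Lemma \ref{lem:fourier}, and let $g_\beta$ be the sum of the terms with $N_\beta\le120\ell/a$. Since $p^j\le R^n$ and $n/\ell\le a/2$, the omitted terms have total modulus at most $(Ck)^n\Theta_\beta e^{-60\ell}$. Hence $g_\beta=Z_\beta+O(e^{-50\ell})$. We may thus replace the squares in \eqref{eq:step} by $|1-g_\beta|^2$ and $|g_\beta(\cdot+\gamma_t)|^2$ without changing the form of the error. The functions being squared have spectrum in $T(v)$. The total error is $O(n^2e^{-21\ell}+pe^{-29\ell})$, which is at most $\varepsilon$.

\medskip\noindent\emph{Step 4: one set for all objectives.}
Whether $v$ is separating depends on $Q$ only through the family $(\Omega_\beta)_\beta$. Since $\log R=O(\ell)$, there are at most $\exp(K^{O(1)})$ such families. For each of them, a random $v$ is separating and sparse with probability at least $1/2$. Draw $K^{O(1)}$ independent vectors $v$. By the union bound, with probability at least $1/2$ every family has a separating and sparse vector among them. Let $T_0$ be the union of the sets $T(v)$ over the sparse vectors drawn.
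\end{proof}

\subsection{From approximate to exact certificates}

From now on we work on $G$, and exponents are read modulo $m$. Let $T_1=T_0\cup\cA$. Let $W$ be the union of $T_1-T_1$, $U$, and the exponents $\pm e_i$ and $e_i-e_j$.

Represent each element of $W+\cA-\cA$ by a vector in $\{0,\dots,m-1\}^n$. For each of these vectors that is nonzero, and for each vector $me_j$, fix an addition chain with $O(n\log m)$ terms. This is a list that starts with the unit vectors and ends with the given vector, in which every further term is the sum of two earlier terms. Let $W'$ consist of $0$, all the terms of these chains, and their negatives. Our set of monomials is
\[
T=W'\cup(\cA+W').
\]
It does not depend on $Q$, it contains $T_1$, and $|T|\le K^{O(1)}$.

The cone of sums of squares supported on $T$ is closed, because the trace of a Gram matrix is the mean of the function it represents. So it suffices to prove $L(f)\ge0$ for every linear functional $L$ that is real on real functions and satisfies $L(|h|^2)\ge0$ whenever $h$ has spectrum in $T$. Fix such an $L$, and note that $L(\omega)\ge0$.

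\begin{lemma}\label{lem:unit}
If $e$ is a real function with spectrum in $W$ and $e\ge0$ on $S$, then
\[
L(e)\ge-(mK)^{O(1)}\|e\|_\infty L(\omega).
\]
\end{lemma}
\begin{proof}
Fix $x\in S$. Put $L_x(h)=L(|\lambda_x|^2h)$, $D_x=L_x(d_x)$ and $\chi_\alpha=e^{\i\alpha\cdot(\theta-x)}$. Then $\|h\|_x=L_x(|h|^2)^{1/2}$ is a seminorm on functions with spectrum in $W'$, and $\|1-\chi_{e_j}\|_x^2\le D_x$. Since $|\chi_\alpha-\chi_{\alpha+\alpha'}|=|1-\chi_{\alpha'}|$, induction along a chain gives
\[
\|1-\chi_{\pm\alpha}\|_x\le\|\alpha\|_1\sqrt{D_x}.
\]
Let $r(\alpha)=L_x(1-\chi_\alpha)$. At each step of a chain, the Cauchy--Schwarz inequality gives
\[
|r(\alpha+\alpha')-r(\alpha)-r(\alpha')|=\big|L_x\big((1-\chi_\alpha)(1-\chi_{\alpha'})\big)\big|\le\|\alpha\|_1\|\alpha'\|_1D_x.
\]
A second induction shows that $|r(\alpha)-\sum_j\alpha_jr(e_j)|\le\|\alpha\|_1^2D_x/2$. On $G$ we have $\chi_{me_j}=1$, so $r(me_j)=0$ and hence $|r(e_j)|\le mD_x/2$. It follows that $|r(\alpha)|\le(nm)^2D_x$ for all $\alpha\in W+\cA-\cA$.

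We apply this bound to the Fourier expansion of $h=(1+\nu)e$. Since $h(x)=e(x)\ge0$ and $L_x(1)\ge0$,
\[
L_x(h)\ge h(x)L_x(1)-(nm)^2\|h\|_AD_x\ge-(nm)^2\|h\|_AD_x.
\]
For a monomial $\chi$ in $W$, both $\nu$ and $\nu\chi$ have spectrum in $T$. So $|L(\nu^2\chi)|\le L(\nu^2)$, and $L(\nu^2e)\ge-\|e\|_AL(\nu^2)$. To finish, add these estimates, using
\[
e=\sum_{x\in S}|\lambda_x|^2(1+\nu)e+\nu^2e,\qquad L(\omega)=\sum_{x\in S}D_x+L(\nu^2),\qquad\|e\|_A\le|W|\,\|e\|_\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
On $G$ we have $V=f-\eta\omega$, and on $S$ we have $\omega=0$. Take $g$ from Proposition \ref{prop:approx}. Let $S_0=\{x\in S:f(x)\le\sqrt\varepsilon\}$, and put
\[
\tilde g=g-\sum_{x\in S_0}g(x)\lambda_x,\qquad e=(1+\sqrt\varepsilon)f-\eta\omega-\|\tilde g\|_2^2.
\]
The function $\tilde g$ has spectrum in $T_1$, and $e$ has spectrum in $W$. For $x\in S_0$ we have $\|g(x)\|_2^2\le2\sqrt\varepsilon$, so $\|e\|_\infty\le K^{O(1)}\varepsilon^{1/4}$.

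On $S_0$ we have $\tilde g=0$, so $e\ge0$. On $S\setminus S_0$ we have $\tilde g=g$, so $e\ge\sqrt\varepsilon f-\varepsilon\ge0$. Lemma \ref{lem:unit} and \eqref{eq:absorb} now give
\[
(1+\sqrt\varepsilon)L(f)=\eta L(\omega)+L(\|\tilde g\|_2^2)+L(e)\ge\big(\exp(-3\ell)-\exp(-4\ell)\big)L(\omega)\ge0.\qedhere
\]
\end{proof}

\section{Random instances}\label{sec:random}

We now prove Theorem \ref{thm:random}. Put $s=\delta^{-1/n}$. By standard tail bounds \cite{Ver}, a standard Gaussian vector in $\CC^n$ has norm at most $Cs\sqrt n$ with probability at least $1-\delta/2$. The same holds for the operator norm of the off-diagonal part of $Q$ in model (c). In each model we only count points on this event.

Call a grid point \emph{$t$-optimal} if $f_Q\le\Delta t^2$ there, where $t\ge1/m$. After undoing the scaling, \eqref{eq:grad} shows that a $t$-optimal point satisfies
\begin{equation}\label{eq:critical}
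\|\nabla q\|_1\le C\Delta t,
\end{equation}
where the gradient is taken in the angles. We will bound the expected number of $t$-optimal points by $(Ymt)^n$ for a suitable $Y\ge1$. Markov's inequality, applied at the $O(\log 2m)$ values $t=2^j/m\le2$, then gives $\kappa(Q)\le CY(\log(2m)/\delta)^{1/n}$ with probability at least $1-\delta$. The values of $Y$ below give the stated bound on $\kappa$. The bound on the number of monomials follows from Theorem \ref{thm:main} and the inequality $\log(2m)\le(1+\frac{\log m}{n})^n$.

\subsection{A random field}

Here $\Delta\le Csn$. At a fixed grid point, the partial derivatives of $q$ are independent Gaussians of variance $\sigma^2/2$. So \eqref{eq:critical} has probability at most $(Cst/\sigma)^n$, and we can take $Y=Cs/\sigma$.

\subsection{The MIMO detection problem}

Scale $H$ and $\sigma$ so that the singular values of $H$ lie in $[1,\varrho]$, where $\varrho=\operatorname{cond}(H)$. Projecting $v$ on the range of $H$ changes $q$ by a constant, so we may assume that $v$ is $n$-dimensional. Then $\Delta\le C\varrho^2sn\max(1,\sigma)$. At a fixed grid point $\nabla q$ is Gaussian, with covariance at least $2\sigma^2I$. So for $\sigma>0$, \eqref{eq:critical} has probability at most
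\[
\big(C\varrho^2st\max(1,\sigma)/\sigma\big)^n.
\]
This is enough when $\sigma\ge1$. When $\sigma<1$, comparison with $z^\circ$ shows that a $t$-optimal point satisfies
\[
\|z-z^\circ\|_2\le2\sigma\|v\|_2+t\sqrt\Delta\le C\varrho s(\sigma+t)\sqrt n.
\]
At most $(C\varrho sm(\sigma+t))^n$ grid points lie in this ball. If $t\ge\sigma$ we use this count alone, and otherwise we multiply it by the probability above. In all cases we can take $Y=C\varrho^3s^2$.

\subsection{The Potts model}

Here $\Delta\le Csn^{3/2}$, and $\partial_jq=-2\sum_lQ_{jl}\sin(\theta_j-\theta_l)$ for $0\le j\le n$. These $n+1$ derivatives sum to zero, so \eqref{eq:critical} also controls $\partial_0q$. Fix a grid point. Give each pair of indices the weight $w_{jl}=\sin^2(\theta_j-\theta_l)=|z_j^2-z_l^2|^2/4$, and let $\bar w$ be the average weight.

The weights are squared Euclidean distances. Expanding around the centroid shows that, within any set of indices, every weighted degree is at least half of the average degree. Also, deleting an index of least degree does not decrease the average weight. By deleting indices in this way we obtain an ordering $j_0,\dots,j_n$ with
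\[
\sum_{l<i}w_{j_ij_l}\ge i\bar w/2\qquad(1\le i\le n).
\]
Reveal the entries $(Q_{j_ij_l})_{l<i}$ for $i=n,n-1,\dots,1$. The derivative $\partial_{j_i}q$ is determined at step $i$. Given the earlier steps it is log-concave with variance at least $i\bar w/C$, so its density is at most $C/\sqrt{i\bar w}$. The joint density is therefore at most $(C/\sqrt{n\bar w})^n$, and \eqref{eq:critical} has probability at most $(Cst/\sqrt{\bar w})^n$.

If $\bar w\le r^2$, then for some $j$ the vector $(\theta_l-\theta_j)_{l\ne j}$ is within distance $Cr\sqrt n$ of $\{0,\pi\}^n$. For $r\ge1/m$ there are at most $(Cmr)^n$ such grid points. We count all the points with $\bar w\le t^2$, and split the others into $O(\log2m)$ dyadic ranges of $\bar w$. Each range contributes at most $(Csmt)^n$ to the expectation. So we can take $Y=Cs(\log2m)^{1/n}$, and Theorem \ref{thm:random} is proved.\qed

\section{The lower bound}\label{sec:lower}

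Let $d=\lfloor n/C\rfloor$ for a large constant $C$, and put $\zeta=k^{-1/6}$ and $\tau=\zeta^{1/5}$. We use the following theorem of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch}. For large $d$ there are $M=\Theta(d)$ signed square-free cubic monomials $c_l(y)$ with $\sum_lc_l\le M/4$ on $\{\pm1\}^d$, and a linear functional $L$ on the functions on this cube, such that
\[
L(1)=L(c_l)=1,\qquad|L(y^I)|\le1\ \text{ for all }I\subseteq[d],\qquad L(|g|^2)\ge0\ \text{ if }\deg g\le c_*d.
\]
Here $c_*>0$ is an absolute constant.

\subsection{Hard objectives with small crowding number}

On $\TT^2$ let $\psi(x)=\cos x_1+\cos x_2-3/2$, and let $\mu_\pm$ be normalized arc length on the curve $\{\psi=\pm\tau\}$. For small $\tau$ these curves depend smoothly on $\tau$ and have curvature bounded below. Hence $|\hat\mu_\pm(\alpha)|\le C\|\alpha\|_2^{-1/2}$ \cite[Chapter VIII]{Stein}, and $|\hat\mu_+(\alpha)-\hat\mu_-(\alpha)|\le C\tau\|\alpha\|_2$. Together these give
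\begin{equation}\label{eq:gamma}
\sup_\alpha|\hat\mu_+(\alpha)-\hat\mu_-(\alpha)|\le\gamma:=C\tau^{1/3}.
\end{equation}
For $y\in\{\pm1\}^d$ let $\mu_y=\mu_{y_1}\times\dots\times\mu_{y_d}$. This is a measure on points $x=(x^1,\dots,x^d)$ of $(\TT^2)^d$, and we call the $x^i$ \emph{blocks}.

\begin{lemma}\label{lem:hard}
There are a measurable map $z:(\TT^2)^d\to B_m^n$ and matrices $Q_a$, for $a\in(\TT^2)^d$, such that $\kappa(Q_a)\le k$, $\max f_{Q_a}\le Ckn$, and the function $\varphi_a(y)=\int f_{Q_a}(z(a+x))\,d\mu_y(x)$ satisfies $L(\varphi_a)\le-\tau^4M/4$.
\end{lemma}
\begin{proof}
Choose $C_3$ so that $|y_1y_2y_3-\prod_i\operatorname{sgn}y_i|\le\frac14+C_3\sum_i(y_i^2-1)^2$ on $\RR^3$, with $\operatorname{sgn}0=1$. Substituting $y_i=\psi(x^i)/\tau$, define
\[
p_l(x)=\tau^4\Big(\tfrac12-c_l(y)+C_3\sum_{i\text{ in }c_l}(y_i^2-1)^2\Big),\qquad p=\sum_lp_l.
\]
Then $p\ge0$ everywhere. Each $p_l$ is a trigonometric polynomial of degree at most four in six angles, with bounded coefficients. On the support of $\mu_y$ we have $p=\tau^4(M/2-\sum_lc_l(y))$, and $L$ maps this function of $y$ to $-\tau^4M/2$.

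We turn $p$ into a Hermitian form, in the spirit of Kempe's linkages. For $b_1,b_2,b_3$ of modulus one,
\[
|b_1b_2-b_3^2|^2=(\Re u_1)^2+(\Re u_2)^2,\qquad u_1=(b_1-b_2)/b_3,\quad u_2=\i(b_1+b_2)/b_3.
\]
For $u\in\{u_1,u_2\}$ and $\Lambda=\zeta^{-2}$ we have
\[
\min_{|w|=1}|b_3u+\Lambda b_3-\Lambda w|^2=(|\Lambda+u|-\Lambda)^2=(\Re u)^2+O(\zeta^2),
\]
and the expression being minimized is a Hermitian form in $(b_1,b_2,b_3,w)$. Thus, with a bounded number of auxiliary variables, a Hermitian form reproduces the penalty $|b_1b_2-b_3^2|^2+|b_4z_0-b_3^2|^2$ up to $O(\zeta^2)$. This penalty is at least $|b_4-b_1b_2|^2/2$, and it vanishes when $b_4=b_3^2=b_1b_2$.

Start with the $2d$ variables $e^{\i x^i_j}$. For each $l$, add a variable for every monomial of degree two, three or four in the six variables of $p_l$, and tie it to two factors by the above form, with weight $1/\zeta$. In the new variables $p_l(x-a)$ is a Hermitian form with bounded coefficients. Let $h_a$ be the sum of all these forms. It has $O(d)$ variables, which we pad to $n$, and $O(d)$ coefficients, each of size $O(\zeta^{-5})$. If the unweighted penalties for $l$ add up to $s^2$, then the form for $p_l$ is in error by $O(s)$. Since $s^2/\zeta-O(s)\ge-O(\zeta)$, we get $h_a\ge-O(\zeta M)$ everywhere.

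Define $z(x)$ by giving each variable its intended value and rounding to $B_m$. This map does not depend on $a$, and each of its coordinates depends on at most three blocks. Let $z^a$ minimize $h_a$ on $B_m^n$, and let $Q_a$ represent $-h_a(z)-\zeta\|z-z^a\|_2^2$. Then $f_{Q_a}\ge\zeta\|z-z^a\|_2^2$ and $\max f_{Q_a}=O(\zeta^{-5}n)$. Counting grid points in balls gives $\kappa(Q_a)\le C\zeta^{-3}\le k$.

Finally, $\zeta^{-5}/m\le\zeta$. So $f_{Q_a}(z(x))$ equals $p(x-a)-h_a(z^a)$ plus $O(M)$ terms, each of size $O(\zeta)$ and depending on at most three blocks. After integration each such term depends on at most three coordinates of $y$, so $L$ maps it to $O(\zeta)$. Therefore $L(\varphi_a)\le-\tau^4M/2+O(\zeta M)$, which is at most $-\tau^4M/4$ for large $k$.
\end{proof}

\subsection{Smoothing a factorization}

\begin{lemma}\label{lem:factor}
Let $A$ be a measurable function from $(\TT^2)^d$ to the positive semidefinite $r\times r$ matrices, with $\tr A\le r$. Then there are a point $a$ and matrices $U_I$, for $I\subseteq[d]$, such that $\sum_I\|U_I\|_F^2\le2^dr^{3/2}$ and
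\[
\int A(a+x)\,d\mu_y(x)=U(y)^*U(y),\qquad U(y)=\sum_I\gamma^{|I|/2}y^IU_I.
\]
\end{lemma}
\begin{proof}
First consider a single block. Let $A_\pm(a)=\int A(a+x)\,d\mu_\pm(x)$, and put
\[
U_0=\frac{\sqrt{A_+}+\sqrt{A_-}}{2},\qquad U_1=\frac{\sqrt{A_+}-\sqrt{A_-}}{2\sqrt\gamma},\qquad A'=[U_0\ \,U_1]^*[U_0\ \,U_1].
\]
Then $A_\pm=J_\pm^*A'J_\pm$, where $J_\pm$ is the block column with entries $\mathrm{Id}$ and $\pm\sqrt\gamma\,\mathrm{Id}$. In the Schatten $4$-norm one has $\|\sqrt{A_+}-\sqrt{A_-}\|_4^2\le\|A_+-A_-\|_F$ \cite{Ando}. Hence
\[
\|A'\|_F\le\|U_0\|_4^2+\|U_1\|_4^2\le\frac{\|A_+\|_F+\|A_-\|_F}{2}+\frac{\|A_+-A_-\|_F}{4\gamma}.
\]
By Parseval's identity and \eqref{eq:gamma}, the $L^2$ norm of $\|A'\|_F$ is at most $5/4$ times that of $\|A\|_F$.

Apply this construction to the blocks one after another, each time to the matrix function produced by the previous step. The identity $A_\pm=J_\pm^*A'J_\pm$ is linear, so it survives averaging over the later blocks. We obtain a positive semidefinite matrix $A^{(d)}(a)$ of size $2^dr$ such that the integral in the statement equals $J_y^*A^{(d)}(a)J_y$, where $J_y$ has blocks $\gamma^{|I|/2}y^I\,\mathrm{Id}$. For some $a$ we have $\|A^{(d)}(a)\|_F\le(5/4)^dr$, and so $\tr A^{(d)}(a)\le2^dr^{3/2}$. Let the $U_I$ be the block columns of the square root of $A^{(d)}(a)$.
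\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first rescale the factorization, a standard step (compare \cite{BDP}). We may assume that the ranges of the $A(z)$ span $\CC^r$. After a change of basis, the convex combination of the $A(z)$ with the largest determinant is the identity. The first-order optimality condition gives $\tr A(z)\le r$, and averaging the factorization gives $\tr B(Q)\le\max f_Q$.

Apply Lemma \ref{lem:factor} to $x\mapsto A(z(x))$, and put $u_I=U_IB(Q_a)^{1/2}$. Then
\[
\varphi_a(y)=\sum_{I,I'}\gamma^{(|I|+|I'|)/2}y^Iy^{I'}\langle u_I,u_{I'}\rangle.
\]
The terms with $|I|,|I'|\le c_*d$ form a sum of squares on which $L$ is nonnegative. Bounding the other terms by their moduli and using Lemma \ref{lem:hard}, we get
\[
\tau^4M/4\le\gamma^{c_*d/2}\Big(\sum_I\|u_I\|_F\Big)^2\le\gamma^{c_*d/2}\,4^dr^{3/2}\,Ckn.
\]
Since $\gamma=Ck^{-1/90}$ and both $d$ and $M$ are of order $n$, this gives $r\ge k^{cn}$ for large $k$ and $n$.
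\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have given a grading of the monomials on $B_m^n$ in which the level needed for exactness is bounded in terms of the number of near-optimal points. For the random models of Theorem \ref{thm:random} with bounded $D$, it reduces the base of the exponential from $m$ to a constant, as long as $m\le2^n$. For large $m$ and $n$, no fixed semidefinite relaxation can do this for all objectives.

Our constants are large, and the construction gives no saving for the small alphabets used in practice. Three questions remain. The first is whether the random sets can be replaced by an explicit grading, such as the degree in the variables $z_j^{\pm2^s}$. The second is whether size $k^{O(n)}(\log m)^{O(1)}$ is possible for all $m$. The third is to determine the best constant in the exponent of $k^{\Theta(n)}$.

\end{document}
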